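\documentclass[11pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,tabularx,enumitem,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\Tor}{\mathsf{T}}
\newcommand{\GSB}{\Gamma^{\mathsf{SB}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{How much can bundling save in entanglement assisted linear computation
over a quantum many-to-one network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $k\ge2$ entangled senders who transmit qudits to a receiver so that
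he can recover a linear combination (LC) of their data. Meng and Ramamoorthy
found two LC problems that are cheaper to compute jointly than separately, by a
factor of $9/8$. We ask how much such bundling can save, and what a given
problem should be bundled with.

We show that the largest possible factor is exactly $3/2-1/k$. Next, we
determine the exact cost region of every LC problem once it is bundled with
enough plain sums; twice the largest input length is enough. If the problem is
private-free, meaning that its output reveals nothing about any single sender's
data, the bundle costs exactly half of its classical cost. We then prove a new
converse bound and use it to show that each half of the toric code syndrome
costs asymptotically $2/3$ of a qudit per sender, although both halves together
cost one. Hence the constant $2/3$ that Meng and Ramamoorthy achieve for their
Restricted class cannot be improved. All these results hold for arbitrary
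zero-error quantum schemes. Finally, within the class of linearly precoded Sum
Box schemes, we prove that the best partner of a private-free problem is its
dual.
\end{abstract}

\section{Introduction}

Many distributed tasks end with one node collecting a linear function of data
held elsewhere, such as a sum of gradients, the answer to a private query, or
the syndrome of a code. If the holders of the data share entanglement and have
quantum links to that node, the communication can drop by up to a factor of two
\cite{SH,NSum,Sum}. The size of the drop depends on the function. A network
seldom serves only one function, however, and this paper studies what happens
when several are served together.

\subsection{Motivation and Background}

The main tool in this area is the $N$-Sum Box \cite{NSum}. It lets the receiver,
Bob, obtain $M_x\mathbf x+M_z\mathbf z$ from $N$ qudits, the $j$-th of which is
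encoded with the pair $(x_j,z_j)$. It requires the strong self-orthogonality
(SSO) condition
\[
\Omega(M_x,M_z):=M_xM_z^T-M_zM_x^T=0 .
\]
Other functions are handled by precoding and by spending extra qudits
\cite{YJ,Hu,MR}.

Meng and Ramamoorthy \cite{MR} observed that a second, unrelated computation can
absorb this overhead. They exhibit two problems that cost $5/2$ and $2$ qudits
separately and $4$ qudits jointly, and they show that nothing similar happens
classically. Thus the price of a computation depends on the other traffic in the
network. We ask: \emph{how much can bundling save, and which partner should a
given problem be bundled with?}

\subsection{Illustrative Examples}

\begin{example}\label{ex:ghz}
Alice$_i$ holds $W_i,W_i'\in\F_q$ for $i\in[k]$. In the problem $\Sigma$, Bob
wants $\sum_iW_i$, which costs $k/2$ qudits \cite{Sum}. In the problem
$\Sigma^\perp$, he wants the differences $W_i'-W_k'$, which costs at least $k-1$
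qudits. A shared state $q^{-1/2}\sum_j|j\cdots j\rangle$ delivers both with $k$
qudits: the $W_i'$ are encoded as shifts and the $W_i$ as phases. For $k=3$ this
is Toy Example~1 of \cite{YJ}. We will see that no bundle gains a larger factor,
and that sums can serve as a partner for every problem.
\end{example}

\begin{example}\label{ex:toric}
Place a sender on each of the $k=2\ell^2$ edges of an $\ell\times\ell$ toroidal
grid. In the problem $\Tor$, each sender holds a bit and Bob wants the parity
around every vertex. In the problem $\Tor'$, each holds another bit and Bob
wants the parity around every face. These are the two halves of the toric code
syndrome \cite{Kitaev}, and one Sum Box computes both with $k$ qubits. Each half
consists of about $k/2$ independent bits, so one might expect it to cost about
$k/2$ qubits. We will see that it costs $(2/3-o(1))k$ under the best possible
scheme.
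\end{example}

\subsection{Related Work}

The Sum Box \cite{NSum} grew out of quantum private information retrieval
\cite{SH}. Yao and Jafar solved the summation problem \cite{Sum} and all LC
problems with three senders \cite{YJ}. The latter work also gives converse
bounds for every $k$. We use these bounds, and we extend one of them. Hu
\emph{et al.} \cite{Hu} gave a scheme for general problems that repairs the SSO
condition with auxiliary qudits, following entanglement-assisted error
correction \cite{BDH}. A factor-two advantage for certain group operations is
studied in \cite{GD}.

The closest work is \cite{MR}. It introduces direct sums of LC problems, proves
strict subadditivity, and solves a family of bundles made of an $m\times 2m$ and
an $m\times m$ problem. It also shows that its ``Restricted Interval-$[0,1]$''
problems can be computed at $2/3$ of the classical cost, without a matching
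converse. We know of no earlier work on the largest bundling gain or on the
choice of a partner.

\subsection{Contribution and Organization}

We determine the largest bundling gain for each number of senders
(Theorem~\ref{thm:gain}) and the cost region of any problem bundled with enough
sums (Theorem~\ref{thm:sums}). A new converse (Theorem~\ref{thm:order}) gives
the asymptotic cost of toric code syndromes, alone and in bundles
(Theorem~\ref{thm:toric}). These four theorems concern arbitrary zero-error
schemes. Theorem~\ref{thm:dual} identifies the best partner of a private-free
problem, and it is proved for Sum Box schemes only.

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:results}
states the results. Section~\ref{sec:prelim} collects the tools for the proofs
in Section~\ref{sec:proofs}. Section~\ref{sec:compare} compares the results with
prior work, and Section~\ref{sec:concl} concludes.

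\section{Problem Formulation}\label{sec:form}

We follow the notation of \cite{MR}. An LC problem is a tuple
$\LC=(\F_q,k,\V_1,\dots,\V_k)$ with $k\ge2$ and $\V_i\in\F_q^{m\times m_i}$,
where $m_i=0$ is allowed. Alice$_i$ holds $W_i\in\F_q^{m_i}$ and Bob wants
$Y=\sum_i\V_iW_i$. Without loss of generality, each $\V_i$ has full column rank
and $\V=[\V_1|\cdots|\V_k]$ has full row rank. Put
\[
n=\sum_i m_i,\qquad K=\ker\V\subseteq\F_q^n .
\]
The optimal classical cost is $n$ \cite{MR}.

For $A\subseteq[k]$ let $r_A=\rank[\V_i]_{i\in A}$ and
$s_A=m-r_{[k]\setminus A}$. Write $s_i=s_{\{i\}}$ and $s=\sum_is_i$. The number
$s_i$ counts the independent linear functions of $W_i$ alone that $Y$
determines. We call them the \emph{private symbols} of Alice$_i$, and we call
the problem \emph{private-free} if $s=0$.

The direct sum, or \emph{bundle}, $\LC\oplus\LC'$ has matrices
$\diag(\V_i,\V_i')$. We write $\LC^{[L]}$ and $\V_i^{[L]}$ for $L$-fold direct
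sums. The quantities $m$, $m_i$ and $s_i$ add under $\oplus$. The \emph{plain
sum} $\Sigma$ has $\V_i=[1]$ for all $i$.

\subsection{Coding Schemes and Cost}

In a scheme for $L$ instances, the senders share an arbitrary state, of which
Bob holds no part. Alice$_i$ applies a local operation that depends on her data
and sends Bob a system $Q_i$ of $\delta_i$ qudits of dimension $q$. Bob measures
and must output all $L$ values of $Y$ with zero error. Our constructions use
unitary encoders as in \cite{MR}, and our converses allow arbitrary local
channels as in \cite{YJ}.

The cost tuple is $\Delta=(\delta_i/L)_{i\in[k]}$, and
$\Delta_A=\sum_{i\in A}\Delta_i$. The \emph{cost region} is the closure of the
set of cost tuples, and $\Gamma^*(\LC)$ is the minimum of $\Delta_{[k]}$ over
it.

In a \emph{Sum Box scheme}, each sender applies an $\F_q$-linear map to her data
to obtain her inputs to a Sum Box, and Bob applies a linear map to its output.
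This class contains the schemes of \cite{Hu,MR}. We write $\GSB(\LC)$ for the
infimum of the total cost over this class.

\subsection{Baseline Bounds}

\begin{lemma}[{\cite[Theorems 1 and 2]{YJ}}]\label{lem:YJ}
Every cost tuple satisfies $\Delta_{[k]}\ge m$ and $2\Delta_A\ge r_A$ for all
$A\subseteq[k]$. For every partition $A_1,\dots,A_p$ of $[k]$, with $p\ge2$ in
\eqref{eq:YJ2},
\begin{align}
2\Delta_{[k]}&\ge s_{A_1}+\sum_{j}r_{A_j},\label{eq:YJ1}\\
4\Delta_{[k]}-2\Delta_{A_1\cup A_2}&\ge
s_{A_1}+s_{A_2}+r_{A_1}+r_{A_2}+2\sum_{j\ge3}r_{A_j}.\label{eq:YJ2}
\end{align}
\end{lemma}

Put $u_i=2\Delta_i-m_i$ and $u=\sum_iu_i$. For singletons, the lemma gives
\begin{equation}\label{eq:u}
u_i\ge0,\qquad u\ge s_i,\qquad 2u-u_i-u_j\ge s_i+s_j\qquad\text{for all }i\ne j.
\end{equation}
Summing the last inequality over all pairs gives $(k-1)u\ge s$. Therefore
\begin{equation}\label{eq:phi}
\Gamma^*(\LC)\ge\max\{m,\phi\},\qquad\text{where }
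\phi:=\frac n2+\frac{s}{2(k-1)} .
\end{equation}

\section{Statement of Results}\label{sec:results}

All results hold over every finite field.

\subsection{The Largest Gain and a Universal Partner}

\begin{theorem}[Largest gain]\label{thm:gain}
Any LC problems $\LC_1,\dots,\LC_p$ over $\F_q$ with $k\ge2$ senders satisfy
\[
\sum_{j}\Gamma^*(\LC_j)\le\Big(\frac32-\frac1k\Big)\,
\Gamma^*(\LC_1\oplus\cdots\oplus\LC_p).
\]
Equality holds for the pair $\Sigma,\Sigma^\perp$ of Example~\ref{ex:ghz}.
\end{theorem}

\begin{theorem}[Bundling with sums]\label{thm:sums}
Let $\LC$ be any problem with $k\ge2$ senders, and let
$t\ge\max_im_i+\max_is_i$ be an integer. The cost region of
$\LC\oplus\Sigma^{[t]}$ consists of the tuples $\Delta_i=(m_i+t+u_i)/2$ for
which $(u_i)$ satisfies \eqref{eq:u}. In particular,
\begin{equation}\label{eq:marginal}
\Gamma^*(\LC\oplus\Sigma^{[t]})-\Gamma^*(\Sigma^{[t]})
=\frac{n+\sigma}2,\qquad\text{where }
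\sigma=\max\Big\{\max_is_i,\ \frac{s}{k-1}\Big\}.
\end{equation}
\end{theorem}

\subsubsection*{Discussion of Theorem~\ref{thm:sums}}
\begin{enumerate}[label=\textbf{D\arabic*.},leftmargin=3em]
\item \textbf{The SSO obstruction disappears.} For a private-free problem we may
take all $u_i=0$. Every sender then transmits half a qudit per input symbol,
whatever the matrices $\V_i$ are. If each sender holds one symbol, a single sum
suffices.
\item \textbf{Number of sums.} For private-free problems and $k\ge3$, the
threshold $\max_im_i$ cannot be lowered in general. Indeed,
$(\Sigma^\perp)^{[a]}\oplus\Sigma^{[t]}$ has $a(k-1)+t$ outputs, which exceeds
$k(a+t)/2$ when $t<a$.
\end{enumerate}

\subsection{A New Converse and Toric Code Syndromes}

To measure the saving in Example~\ref{ex:toric} we need the cost of one half
alone. Lemma~\ref{lem:YJ} is too weak for this (see
Section~\ref{sec:compare}).

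\begin{theorem}[Ordering bound]\label{thm:order}
Number the senders in any order, and let
\[
e_i=\dim\Big(\col\V_i\cap\sum_{j<i}\col\V_j\Big),\qquad
f_i=\dim\Big(\col\V_i\cap\sum_{j>i}\col\V_j\Big).
\]
Then every cost tuple satisfies, for every $I\subseteq[k]$,
\begin{equation}\label{eq:order}
\Delta_{[k]}+\Delta_I\ge m+\frac12\sum_{i\in I}(e_i+f_i).
\end{equation}
\end{theorem}

Fix integers $1\le r<d$ and $\ell\ge3$. An $r$-cell of the discrete torus is a
pair $(x,J)$ with $x\in\mathbb Z_\ell^d$ and $J=\{j_1<\dots<j_r\}\subseteq[d]$.
With $\mathbf 1_j$ denoting the $j$-th unit vector, the boundary map over $\F_q$
is
\[
\partial_r(x,J)=\sum_{a=1}^r(-1)^{a}
\big[(x+\mathbf 1_{j_a},J\setminus\{j_a\})-(x,J\setminus\{j_a\})\big],
\]
and $\partial_r\partial_{r+1}=0$. Place a sender with one symbol on each
$r$-cell, so that $k=\binom dr\ell^d$. Let $\Tor$ and $\Tor'$ be the problems
with matrices $\partial_r$ and $\partial_{r+1}^T$, with redundant rows deleted.
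Example~\ref{ex:toric} is the case $q=d=2$, $r=1$.

\begin{theorem}[Toric bundles]\label{thm:toric}
Let $\theta=r/d$. For all integers $a\ge1$ and $0\le b\le a$,
\[
\Big(1-\frac2\ell\Big)\Big(b+\frac{a-b}{2-\theta}\Big)k
\ \le\ \Gamma^*\big(\Tor^{[a]}\oplus(\Tor')^{[b]}\big)
\ \le\ \Big(b+\frac{a-b}{2-\theta}\Big)k .
\]
\end{theorem}

\begin{definition}
A problem is \emph{$\theta$-Restricted} if, for some $L$, the matrix
$[\V_1^{[L]}|\cdots|\V_k^{[L]}]$ has an invertible $mL\times mL$ submatrix that
uses at most $\theta m_iL$ columns of each $\V_i^{[L]}$.
\end{definition}

The case $\theta=1/2$ is the Restricted Interval-$[0,1]$ class of \cite{MR}.

\begin{corollary}\label{cor:restricted}
Fix $\F_q$ and let the number of senders vary.
\begin{enumerate}[label=(\alph*)]
\item For rational $\theta\in(0,1)$, the supremum of $\Gamma^*/n$ over
$\theta$-Restricted problems is $1/(2-\theta)$. In particular, the constant
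$2/3$ in \cite[Theorem~1(b)]{MR} is optimal.
\item The supremum of $\sum_j\Gamma^*(\LC_j)/\Gamma^*(\bigoplus_j\LC_j)$ over
bundles of Restricted Interval-$[0,1]$ problems is $4/3$.
\end{enumerate}
\end{corollary}

\begin{remark}
In Example~\ref{ex:toric}, adding $\Tor'$ to $\Tor$ raises the cost by only
$(1/3+o(1))k$, although $\Tor'$ has $k$ inputs and about $k/2$ outputs. A
marginal cost can thus lie below both $n/2$ and $m$.
\end{remark}

\subsection{The Best Partner for Sum Box Schemes}

Let $\LC$ be private-free. Let the columns of $G$ be a basis of $K$, and let
$G_i$ be the block of $m_i$ rows of $G$ that belongs to Alice$_i$. The
\emph{dual} problem is $\LC^\perp=(\F_q,k,G_1^T,\dots,G_k^T)$.

\begin{theorem}[Best partner]\label{thm:dual}
Let $\LC$ be private-free. Then
$\Gamma^*(\LC\oplus\LC^\perp)=\GSB(\LC\oplus\LC^\perp)=n$, and every problem
$\LC'$ over the same field and senders satisfies
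\begin{equation}\label{eq:cancel}
\GSB(\LC'\oplus\LC\oplus\LC^\perp)=\GSB(\LC')+n .
\end{equation}
Consequently,
\[
\min_{\LC'}\big[\GSB(\LC\oplus\LC')-\GSB(\LC')\big]=n-\GSB(\LC^\perp),
\]
and the minimum is attained at $\LC'=\LC^\perp$.
\end{theorem}

Thus, among Sum Box schemes, no partner of any size saves more than one copy of
the dual. Since empty inputs are allowed, this includes partners that bring in
additional senders.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear Algebra Facts}

One symbol or qudit over $\F_{q^e}$ amounts to $e$ symbols or qudits over
$\F_q$, and a matrix over $\F_q$ acts on the $e$ coordinates separately. Hence a
scheme over $\F_{q^e}$ for the matrices $\V_i$ is a scheme over $\F_q$ with the
same cost tuple. We may therefore pass to an extension field in which finitely
many given nonzero polynomials have a common non-root. We call such a point
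\emph{generic}.

\begin{lemma}\label{lem:split}
Up to changes of basis by the individual senders and by Bob, every problem is
the direct sum of a private-free problem with input lengths $m_i-s_i$ and the
problem of delivering $s_i$ symbols from each Alice$_i$.
\end{lemma}
\begin{proof}
The projection $K_i$ of $K$ onto the coordinates of Alice$_i$ is
$\{w:\V_iw\in\sum_{j\ne i}\col\V_j\}$, which has dimension $m_i-s_i$. Choose a
complement of each $K_i$ in $\F_q^{m_i}$. Knowing $Y$ is the same as knowing
$(W_1,\dots,W_k)$ modulo $K$, and $K\subseteq\bigoplus_iK_i$. So Bob wants the
components in the complements in full, and the components in the $K_i$ modulo
$K$. The latter problem is private-free because $K$ projects onto each $K_i$.
\end{proof}

In particular, for a private-free problem each $G_i$ has rank $m_i$, so
$\LC^\perp$ satisfies our rank conventions.

An alternating form $\beta$ has even rank, and $\rad\beta$ denotes its radical.
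A subspace is \emph{isotropic} if $\beta$ vanishes on it. In a symplectic
(nondegenerate) space of dimension $2N$, an isotropic subspace has dimension at
most $N$, and any basis of it extends to a symplectic basis.

\subsection{The Sum Box with Auxiliary Qudits}

\begin{lemma}[\cite{NSum,Hu,MR}]\label{lem:box}
Let $M_x,M_z\in\F_q^{\kappa\times N}$ with $\rank\Omega(M_x,M_z)=2c$, and
suppose each pair $(x_j,z_j)$ is known to one sender. Then a Sum Box computes
$M_x\mathbf x+M_z\mathbf z$ using one qudit from the owner of each pair and $c$
auxiliary qudits.
\end{lemma}
\begin{proof}
For $c=0$, delete dependent rows. At most $N$ rows remain, by isotropy, and the
$(\kappa,N)$-Sum Box of \cite{NSum} applies. In general, the normal form of an
alternating matrix gives $-\Omega(M_x,M_z)=\Omega(P,R)$, where $P$ and $R$ have
$c$ columns. Append these columns and set their inputs to zero.
\end{proof}

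We mostly use the following two special cases, which correspond to CSS codes
\cite{CS,Steane}.
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item If $A_i,C_i$ have $\delta_i$ columns and $\sum_iA_iC_i^T=0$, then Bob can
obtain both $\sum_iA_i\mathbf x_i$ and $\sum_iC_i\mathbf z_i$ with $\delta_i$
qudits from Alice$_i$. Here the nonzero rows of $M_x$ and of $M_z$ are disjoint.
\item If $A_i$ has $n_i$ columns and $P_i$ is invertible, then Bob can obtain
two instances of $\sum_iA_iW_i$ with $n_i$ qudits from Alice$_i$ and
$\rank\sum_iA_iP_iA_i^T$ auxiliary qudits \cite{Hu}. Here the matrices are
$A_iP_i$ and $A_i$, and the inputs are $P_i^{-1}W_i^{(1)}$ and $W_i^{(2)}$.
\end{enumerate}

\section{Proofs of Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:gain}}

The idea is to bound the cost of every problem from above by a fixed combination
of the two additive lower bounds in \eqref{eq:phi}.

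\begin{lemma}\label{lem:upper}
Every problem satisfies $\Gamma^*\le\frac12m+(1-\frac1k)\phi$.
\end{lemma}
\begin{proof}
The right side is additive, and it equals $1$ for a single private symbol, which
can be sent uncoded. By Lemma~\ref{lem:split} we may assume that the problem is
private-free.

Number the senders so that $m_1\ge n/k$, and choose Bob's basis so that
$\V_1^T=[I_{m_1}|0]$. For $i\ge2$ let $P_i$ be diagonal with indeterminate
entries, and write
\[
M=\sum_{i\ge2}\V_iP_i\V_i^T=
\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix},
\]
where $M_{11}$ is $m_1\times m_1$. Since $s_1=0$, the rows of
$[\V_2|\cdots|\V_k]$ are independent. By the Cauchy--Binet formula, $\det M$ and
$\det M_{22}$ are nonzero polynomials (an empty determinant is $1$). Hence $M$,
$M_{22}$ and all these $P_i$ are invertible at a generic point.

Set $P_1=-(M_{11}-M_{12}M_{22}^{-1}M_{21})$, which is invertible because $M$ is.
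In $M+\V_1P_1\V_1^T$ the Schur complement of $M_{22}$ is zero, so this matrix
has rank $m-m_1$. By (B2),
\[
\Gamma^*\le\frac{n+m-m_1}{2}\le\frac m2+\Big(1-\frac1k\Big)\frac n2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Let $m$ and $\phi$ refer to the bundle. Both are additive, so
Lemma~\ref{lem:upper} gives
$\sum_j\Gamma^*(\LC_j)\le\frac12m+(1-\frac1k)\phi$. By \eqref{eq:phi}, each of
$m$ and $\phi$ is at most the cost of the bundle. This proves the inequality.
For $\Sigma$ and $\Sigma^\perp$, the separate costs add up to at least
$k/2+k-1$ by \eqref{eq:phi}, and the joint cost is at most $k$ by (B1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sums}}

The SSO condition is hard to meet when a problem is paired with another instance
of itself, because $\sum_i\V_iP_i\V_i^T=0$ is quadratic in $\V$. When it is
paired with sums, the condition becomes $\sum_i\V_iP_i=0$, which any vectors of
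$K$ satisfy.

\begin{lemma}\label{lem:sums}
Let $A_1,\dots,A_k$ be matrices with $\col A_i\subseteq\sum_{j\ne i}\col A_j$
for every $i$. Let $A_i$ have $n_i$ columns, not necessarily independent, and
let $t\ge\max_in_i$. Then $\sum_iA_iW_i$ and $t$ plain sums can be computed
jointly with $\Delta_i=(n_i+t)/2$.
\end{lemma}
\begin{proof}
By hypothesis, the kernel of $[A_1|\cdots|A_k]$ projects onto the coordinates of
each sender. Take $t$ generic kernel vectors as the columns of a matrix. Its row
blocks $P_i$, of size $n_i\times t$, have rank $n_i$ and satisfy
$\sum_iA_iP_i=0$. For $t\times t$ matrices $D_i$ with $\sum_iD_i=0$, put
\[
\hat A_i=\begin{bmatrix}A_i&0\\0&I_t\end{bmatrix},\qquad
\hat P_i=\begin{bmatrix}0&P_i\\P_i^T&D_i\end{bmatrix},\qquad\text{so that}\qquad
\sum_i\hat A_i\hat P_i\hat A_i^T=0 .
\]
For each $i$, some $D_i$ makes $\hat P_i$ invertible: in a basis where
$P_i=[I|0]$, take $D_i=\diag(0,I)$. Since $k\ge2$, each single $D_i$ takes all
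values on the vector space $\{\sum_iD_i=0\}$. Thus each $\det\hat P_i$ is a
nonzero polynomial on that space, and all $\hat P_i$ are invertible at a generic
point. Now apply (B2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
The bundle has input lengths $m_i+t$ and the same numbers $s_i$ as $\LC$. So
\eqref{eq:u} is necessary.

For achievability, let $(u_i)$ satisfy \eqref{eq:u}. Increasing any $u_i$
preserves \eqref{eq:u}, so we may assume that the $u_i$ are rational. After
passing to several instances, which scales all parameters equally, we may assume
that they are integers.

\emph{Step 1: dividing the budget.} If $s_i+u_i\le u$ for all $i$, put $g=0$.
Otherwise, by the third inequality in \eqref{eq:u}, this fails for exactly one
index, say $i=1$, and we put $g=s_1+u_1-u$. In both cases
$0\le g\le\min\{u_1,s_1\}$. Let $h_1=u_1-g$ and $s_1'=s_1-g$, and let $h_i=u_i$
and $s_i'=s_i$ for $i\ge2$. Then
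\begin{equation}\label{eq:cover}
\sum_{j\ne i}h_j\ge s_i'\qquad\text{for all }i.
\end{equation}
This is immediate if $g=0$. If $g>0$, it is an equality for $i=1$, and for
$i\ge2$ it reads $2u-u_1-u_i\ge s_1+s_i$. Now lower every $h_j$ that exceeds
$\max_is_i$ to that value. This preserves \eqref{eq:cover} and ensures
$m_j+h_j\le t$.

\emph{Step 2: the scheme.} Alice$_1$ sends $g$ of her private symbols uncoded.
By Lemma~\ref{lem:split}, what remains of $\LC$ has $s_i'$ private symbols at
Alice$_i$. Append $h_j$ generic columns to the matrix of each Alice$_j$, and fix
their inputs to zero. The old columns of the senders other than Alice$_i$ span a
subspace of codimension $s_i'$. By \eqref{eq:cover}, their old and new columns
together span the whole space. Hence Lemma~\ref{lem:sums} applies. Alice$_i$
pays at most $(m_i+u_i+t)/2$ for $i\ge2$, and Alice$_1$ pays at most
\[
g+\frac{(m_1-g)+(u_1-g)+t}{2}=\frac{m_1+u_1+t}{2}.
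\]

\emph{Step 3: the total cost.} We saw in Section~\ref{sec:form} that
\eqref{eq:u} forces $u\ge\sigma$. Conversely, the numbers $\sigma-s_i$ are
nonnegative and add up to $k\sigma-s\ge\sigma$. So there are
$u_i\in[0,\sigma-s_i]$ with $u=\sigma$, and these satisfy \eqref{eq:u}. The
bundle therefore costs $(n+kt+\sigma)/2$. Since $\Gamma^*(\Sigma^{[t]})=kt/2$
\cite{Sum}, we obtain \eqref{eq:marginal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

Bob's qudits must hold $Y$ together with whatever entropy remains given $Y$. We
expand that entropy from the left and from the right. A sender whose data is
masked from both sides, and who transmits few qudits, must contribute to it.

\begin{proof}
Fix a scheme for $L$ instances and let the inputs be independent and uniform. In
this proof $W_i$ and $Y$ denote blocks of $L$ instances, $H$ is the von Neumann
entropy in base $q$, $Q=Q_1\cdots Q_k$, and the subscript $-i$ means all senders
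but Alice$_i$. Since $Y$ is uniform and can be decoded from $Q$,
\begin{equation}\label{eq:e1}
\sum_i\delta_i\ge H(Q)=mL+H(Q|Y).
\end{equation}
Put $a_i=H(Q_i|Q_{<i}Y)$ and $b_i=H(Q_i|Q_{>i}Y)$. The chain rule, and weak
monotonicity \cite{LR} applied for each value of $Y$, give
\begin{equation}\label{eq:e2}
2H(Q|Y)=\sum_i(a_i+b_i),\qquad a_i+b_i\ge0 .
\end{equation}

We claim that $a_i\ge f_iL-\delta_i$. Let $U=\sum_{j>i}\col\V_j^{[L]}$, and let
$Z$ be the class of $\V_i^{[L]}W_i$ modulo $U$. Then $H(W_i|Z)=f_iL$.

Given $W_{\le i}$, the state of $Q_{\le i}$ does not depend on $W_{>i}$, because
the encoders are local. Given $W_{\le i}$, the output $Y$ is uniform on a coset
of $U$, and this coset is determined by $(W_{<i},Z)$. Hence $Y$ and $Q_{\le i}$
are independent given $(W_{<i},Z)$. Conditioning does not increase entropy, by
strong subadditivity \cite{LR}, so
\begin{align*}
a_i&\ge H(Q_i|Q_{<i}W_{<i}ZY)=H(Q_i|Q_{<i}W_{<i}Z)\\
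&\ge H(Q_i|Q_{-i}W_{-i}Z)\\
&=H(W_i|Q_{-i}W_{-i}Z)-H(W_i|QW_{-i}Z)+H(Q_i|Q_{-i}W_1\cdots W_k).
\end{align*}
The first term equals $f_iL$, since $Q_{-i}W_{-i}$ is independent of $W_i$. The
second is zero, since $Y$ and $W_{-i}$ determine $W_i$. The third is at least
$-\delta_i$, since $Q_i$ has dimension $q^{\delta_i}$. This proves the claim.

Reversing the order gives $b_i\ge e_iL-\delta_i$. In \eqref{eq:e2}, use these
two bounds for $i\in I$ and $a_i+b_i\ge0$ for $i\notin I$. Substituting in
\eqref{eq:e1} and dividing by $L$ gives \eqref{eq:order}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:toric} and Corollary~\ref{cor:restricted}}

The following scheme applies the cancellation used in \cite[Theorem~3]{MR} to
two unequal batches of one problem. For $\theta=1/2$ its cost is that of
\cite[Theorem~1(b)]{MR}.

\begin{lemma}\label{lem:restricted}
For rational $\theta\in(0,1)$, every $\theta$-Restricted problem has
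$\Gamma^*\le n/(2-\theta)$.
\end{lemma}
\begin{proof}
Replace $L$ by a multiple so that $L'=(1-\theta)L$ is an integer. After
permuting columns, write $\V_i^{[L]}=[A_i|B_i]$, where $A=[A_1|\cdots|A_k]$ is
invertible and $B_i$ has at least $m_iL'$ columns. Let $D_i=[\V_i^{[L']}|0]$
have as many columns as $B_i$, and let $B$ and $D$ be the concatenations of the
$B_i$ and of the $D_i$. Split $C=-D(A^{-1}B)^T$ into blocks $C_i$ as wide as the
$A_i$.

Then $AC^T+BD^T=0$, so (B1) applies to $[A_i|B_i]$ and $[C_i|D_i]$. With the
inputs of the $C_i$ set to zero, Bob obtains $L+L'=(2-\theta)L$ instances from
$nL$ qudits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toric}]
Over any field, the $j$-th homology of the $d$-torus has dimension $\binom dj$.
Thus $\rank\partial_j+\rank\partial_{j+1}=\binom dj(\ell^d-1)$ with
$\partial_0=0$, and induction gives
$\rank\partial_j=\binom{d-1}{j-1}(\ell^d-1)$. In particular,
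\begin{equation}\label{eq:ranks}
\rank\partial_r=\theta(1-\ell^{-d})k,\qquad
\rank\partial_{r+1}=(1-\theta)(1-\ell^{-d})k .
\end{equation}

\emph{Upper bound.} The group generated by translations and coordinate
permutations is transitive on $r$-cells. It acts on chains by signed
permutations that commute with $\partial$, so it maps column bases of
$\partial_r$ to column bases. Take one instance for each of its $L$ elements,
and in that instance select the image of a fixed column basis. Every sender is
then selected $L\rank(\partial_r)/k\le\theta L$ times. So $\Tor$ is
$\theta$-Restricted and costs at most $k/(2-\theta)$. By (B1),
$\Tor\oplus\Tor'$ costs at most $k$. Use the first scheme $a-b$ times and the
second $b$ times.

\emph{Lower bound.} Fix $j\in[d]$ and $\tau\in\mathbb Z_\ell$. Define the height
of a cell $(x,J)$ as the representative of $x_j-\tau$ in $\{0,\dots,\ell-1\}$,
increased by $1/2$ if $j\in J$. Order the senders by height, breaking ties
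arbitrarily. Let $I$ be the set of $r$-cells with $j\notin J$ and height in
$\{1,\dots,\ell-2\}$.

Let $i=(x,J)\in I$ have height $h$. The boundary of $(x,J\cup\{j\})$ consists of
the cell $i$, with coefficient $\pm1$, and of cells of heights $h+\frac12$ and
$h+1$. Since $\partial_r\partial_{r+1}=0$, the nonzero column of $\partial_r$ at
$i$ is a combination of later columns. The cell $(x-\mathbf 1_j,J\cup\{j\})$
shows in the same way that it is a combination of earlier columns. Hence
$e_i,f_i\ge a$ in the bundle, and Theorem~\ref{thm:order} gives
\[
\Delta_{[k]}+\Delta_I\ge m+a|I|,
\]
where $m=a\rank\partial_r+b\rank\partial_{r+1}$.

Now average over $j$ and $\tau$. Each cell lies in $I$ with probability
$p=(1-\theta)(1-2/\ell)$. By \eqref{eq:ranks} and $\ell^{-d}\le2/\ell$,
\[
(2-\theta)\Delta_{[k]}\ge(1+p)\Delta_{[k]}\ge m+apk
\ge\Big(1-\frac2\ell\Big)\big(a+(1-\theta)b\big)k .
\]
This is the stated bound, because $a+(1-\theta)b=(2-\theta)b+(a-b)$.
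\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restricted}]
For (a), Lemma~\ref{lem:restricted} is the upper bound. For the lower bound,
write $\theta=r/d$ and apply Theorem~\ref{thm:toric} with $a=1$, $b=0$ and
$\ell\to\infty$. We showed above that $\Tor$ is $\theta$-Restricted.

For (b), let the bundle have $n$ inputs. The separate costs add up to at most
$2n/3$, and the joint cost is at least $n/2$. For $d=2$ and $r=1$, passing to
the dual lattice identifies $\Tor'$ with $\Tor$, up to signs and a relabelling
of the senders. Both are therefore Restricted, and their gain is at least
$\frac43(1-2/\ell)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}

We first express $\GSB$ through the commutation relations of the encoding
operators. Let $E=\bigoplus_iE_i$, with $E_i=\F_q^{m_iL}$, be the input space
for $L$ instances, and let $K^{[L]}\subseteq E$ be the kernel of the desired
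map. A \emph{local form} is an alternating form $\beta$ on $E$ for which the
$E_i$ are mutually orthogonal. For a subspace $U\subseteq E$ put
\[
\eta_\beta(U)=\tfrac12\rank(\beta|_U)+\dim(U\cap\rad\beta).
\]

\begin{lemma}\label{lem:formula}
$\GSB(\LC)=m+\inf_{L,\beta}\eta_\beta(K^{[L]})/L$, where $\beta$ ranges over
local forms. The infimum is unchanged if forms over finite extensions of $\F_q$
are allowed.
\end{lemma}

The proof is in the Appendix. The next argument is in the spirit of Witt's
cancellation theorem: we make the form nondegenerate on $\LC\oplus\LC^\perp$ and
then split that part off.

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Since $\sum_i\V_iG_i=0$, (B1) computes $\LC\oplus\LC^\perp$ with $n$ qudits.
This is optimal because the bundle has $n$ outputs. It also gives ``$\le$'' in
\eqref{eq:cancel}.

For ``$\ge$'', fix $L$. Let $E',K'$ be the input space and kernel of $L$
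instances of $\LC'$, and let $E'',K''$ be those of $\LC\oplus\LC^\perp$. Then
$\dim E''=2nL$ and $\dim K''=nL$. Let $\beta$ be a local form on $E'\oplus E''$.
By Lemma~\ref{lem:formula}, it suffices to find a local form $\beta'$ on $E'$,
possibly over an extension field, with
$\eta_{\beta'}(K')\le\eta_\beta(K'\oplus K'')$.

\emph{Step 1: making $\beta$ nondegenerate on $E''$.} Define
$\gamma((w,w'),(v,v'))=w^Tv'-v^Tw'$ on $E''$, where $w,v$ are inputs of $\LC$
and $w',v'$ are inputs of $\LC^\perp$. This form is local and nondegenerate. It
vanishes on $K''$, because the kernel of $G^T$ is orthogonal to $K$ under the
dot product. Extend $\gamma$ to $E'\oplus E''$ with radical $E'$.

For every scalar $\lambda$, the forms $\beta+\lambda\gamma$ and $\beta$ agree on
$K'\oplus K''$. The space $(K'\oplus K'')\cap\rad(\beta+\lambda\gamma)$ is the
kernel of a matrix that is affine in $\lambda$. For generic $\lambda$, its
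dimension is therefore at most its dimension at $\lambda=0$. Also, the
determinant of $\beta+\lambda\gamma$ on $E''$ is a polynomial in $\lambda$ with
nonzero leading coefficient. Replacing $\beta$ by a generic
$\beta+\lambda\gamma$, we may assume that $\beta$ is nondegenerate on $E''$.

\emph{Step 2: splitting off $E''$.} Let $F$ be the $\beta$-orthogonal complement
of $E''$. Since $\beta$ is local, $F$ is a direct sum of one subspace per
sender, and projection along $E''$ identifies $F$ with $E'$ sender by sender.
Transport $\beta|_F$ to a local form $\beta'$ on $E'$. The space $K'\oplus E''$
is the orthogonal sum of $E''$ and the copy of $K'$ in $F$, and
$\rad\beta=\rad(\beta|_F)$. Hence
\[
\eta_\beta(K'\oplus E'')=nL+\eta_{\beta'}(K').
\]

\emph{Step 3: comparing the two subspaces.} Adjoining one vector to a subspace
raises $\eta_\beta$ by at most one. Indeed, each of its two terms rises by at
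most one. If the second term rises, the new vector can be chosen in $\rad\beta$,
and then the first term is unchanged. Since $K''$ has codimension $nL$ in $E''$,
\[
\eta_\beta(K'\oplus E'')\le\eta_\beta(K'\oplus K'')+nL .
\]
Together with Step 2, this proves \eqref{eq:cancel}.

Finally, two Sum Box schemes run in parallel form a Sum Box scheme. So
\eqref{eq:cancel} gives
\[
\GSB(\LC')+n\le\GSB(\LC'\oplus\LC)+\GSB(\LC^\perp)
\]
for every $\LC'$, with equality for $\LC'=\LC^\perp$.
\end{proof}

\section{Comparison with Prior Work}\label{sec:compare}

Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[t]
\caption{Closest prior results and the results of this paper.}
\label{tab:compare}
\centering\small
\begin{tabularx}{\textwidth}{@{}XXX@{}}
\toprule
\textbf{Question}&\textbf{Prior work}&\textbf{This paper}\\
\midrule
Largest bundling gain & Example with gain $9/8$ \cite{MR}; gain $7/6$ implicit
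in \cite{YJ} & Exactly $3/2-1/k$\\
Exact cost of a bundle & $k\le3$ \cite{YJ}; certain $m\times2m$ and $m\times m$
pairs \cite{MR} & Full region for any problem with enough sums, for all $k$\\
Worst $\Gamma^*/n$ on the Restricted class & Between $5/8$ \cite{YJ} and $2/3$
\cite{MR} & Supremum is $2/3$\\
Best partner & None known to us & The dual (private-free problems, Sum Box
schemes)\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Relation to the bounds of Yao and Jafar}
The bounds of Lemma~\ref{lem:YJ} are tight for $k=3$ \cite{YJ}.
Theorem~\ref{thm:sums} shows that they are tight for every $k$ once enough sums
are added. Theorem~\ref{thm:order} contains \eqref{eq:YJ2}. To see this, merge
each part into one sender, place $A_1$ first and $A_2$ last, let $I$ consist of
the other parts, and use $\sum_ie_i=\sum_if_i=n-m$ for the merged problem. The
new feature of \eqref{eq:order} is that any number of senders, anywhere in the
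order, may be left out of $I$.

\paragraph{Why a new converse is needed}
On a Restricted Interval-$[0,1]$ problem, the tuple $\Delta_i=5m_i/8$ satisfies
every inequality of Lemma~\ref{lem:YJ}. Write $n_A=\sum_{i\in A}m_i$. A column
basis for $L$ instances uses at least $s_AL$ columns from $A$, so
$s_A\le n_A/2$. Also $r_A\le\min\{n_A,m\}$ and $m\le n/2$, which gives the first
two bounds of the lemma.

Next, $s_A+r_A\le n_A/2+(n_A+n/2)/2=n_A+n/4$, which gives \eqref{eq:YJ1}. For
\eqref{eq:YJ2}, put $x=n_{A_1}+n_{A_2}$. The sum
$s_{A_1}+s_{A_2}+r_{A_1}+r_{A_2}$ is at most $3x/2$. It is also at most
$2m\le n$, because $s_A+r_B\le m$ for disjoint $A,B$. So the right side of
\eqref{eq:YJ2} is at most $3x/4+n/2+2(n-x)=\frac58(4n-2x)$, as required.

Thus Lemma~\ref{lem:YJ} cannot certify more than $5n/8$ on this class, a value
attained by Toy Example~3 of \cite{YJ}. By Corollary~\ref{cor:restricted}, the
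lemma does not describe the cost region for general $k$.

\section{Conclusions and Future Work}\label{sec:concl}

Bundling lowers the cost of linear computation with $k$ senders by a factor of
at most $3/2-1/k$, and this factor is attained. Plain sums remove the SSO
overhead from every private-free problem. Without a partner, the overhead can be
unavoidable: half of a toric code syndrome costs asymptotically two thirds of
the whole.

We have not proved Theorem~\ref{thm:dual} for arbitrary quantum schemes. It
would follow from \eqref{eq:cancel} with $\Gamma^*$ in place of $\GSB$, but our
argument uses the commutation relations of the encoders. The exact toric costs
for finite $\ell$, and the least number of sums needed when private symbols are
present, are also left open.

\appendix[Proof of Lemma~\ref{lem:formula}]

Treat the $L$ instances as one problem, so that $L=1$. Given a local form
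$\beta$, write $\rank(\beta|_K)=2\rho$ and $\nu=\dim(K\cap\rad\beta)$. Then
$\eta_\beta(K)=\rho+\nu$.

The inputs of a Sum Box on $N$ qudits form a symplectic space $(S,\omega)$ of
dimension $2N$, which is the orthogonal sum of the senders' spaces $S_i$. Write
$U^\omega$ for the orthogonal complement of $U$ in $S$. The precoders of a
correct scheme are injective because the $\V_i$ are, so we regard $E_i$ as a
subspace of $S_i$. Bob's $m$ final outputs are the functionals $\omega(v,\cdot)$
for $v$ in a basis of a subspace $T\subseteq S$. The Gram matrix of this basis
is $\Omega(M_x,M_z)$ up to sign, so the SSO condition says that $T$ is
isotropic. The outputs are equivalent to $Y$ exactly when their restrictions to
$E$ form a basis of the functionals that vanish on $K$, that is, when
\begin{equation}\label{eq:correct}
K^\omega=T\oplus E^\omega .
\end{equation}
Put $R=K\cap K^\omega$.

\emph{From a scheme to a form.} Let $\beta=\omega|_E$, so that
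$K\cap\rad\beta=K\cap E^\omega\subseteq R$. Let $K_0$ be a maximal isotropic
subspace of $K$, which has dimension $\dim R+\rho$. Since $T$ is isotropic and
lies in $K^\omega$, the sum $T+K_0$ is isotropic. The intersection $T\cap K_0$
lies in $R$, and by \eqref{eq:correct} it meets $K\cap E^\omega$ trivially. Its
dimension is therefore at most $\dim R-\nu$. Hence
\[
N\ge\dim(T+K_0)\ge m+\rho+\nu .
\]

\emph{From a form to a scheme.} Let $z=\dim\rad\beta$. Embed each
$(E_i,\beta|_{E_i})$ in a symplectic space $S_i$ by adjoining one conjugate
vector for each basis vector of its radical. Then
\[
\dim S=n+z,\quad E^\omega=\rad\beta,\quad \dim K^\omega=m+z,\quad
\dim R=n-m-2\rho .
\]
The quotient $K^\omega/R$ is symplectic of dimension $2m+2\rho+z-n$. The image
of $E^\omega$ in it is isotropic of dimension $z-\nu$. Extend a basis of this
image to a symplectic basis. The remaining basis vectors span a complement of
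the image, on which the form has rank
\[
2c=(2m+2\rho+z-n)-2(z-\nu).
\]
The preimage of this complement and $E^\omega$ together span $K^\omega$. So the
preimage contains a subspace $T$ that satisfies \eqref{eq:correct}, and $\omega$
has rank at most $2c$ on $T$. By Lemma~\ref{lem:box}, there is a Sum Box scheme
with at most $(n+z)/2+c=m+\rho+\nu$ qudits.

\emph{Extension fields.} Let $\beta$ be a local form over $\F_{q^e}$. Its
composition with the trace to $\F_q$ is a local form for $e$ times as many
instances. The trace pairing is nondegenerate, so the two forms have the same
radical on every $\F_{q^e}$-subspace. Thus $\eta_\beta(K^{[L]})$ and $L$ are
both multiplied by $e$, and their ratio is unchanged.\hfill$\square$

\end{document}
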